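\documentclass[11pt,reqno]{amsart}
\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newcommand{\mB}{\mathbb{B}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\bbb}{\mathbf{b}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\Susp}{Susp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\keywords{$\nu$-metric, normalized coprime factorization, spectral factorization, logmodular algebra}
\subjclass{Primary 46J10; Secondary 47A68, 93B36}

\title[Scalar and matrix normalization]{Normalized coprime factorization does not pass from scalars to matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

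\begin{abstract}
For each $k\geq 1$ we construct a uniform algebra over which every continuous positive definite matrix function of size at most $k$ has a spectral factor, while in size $k+1$ factorization fails even up to any fixed multiplicative constant. In particular, $M_2(A)$ need not be logmodular when $A$ is, and this already happens for a closed subalgebra of $H^\infty$. We also construct a ring satisfying Sasane's axioms for the refined chordal distance, over which every scalar coprime factorization can be normalized, but a whole ball of $2\times 2$ plants has no normalized right coprime factorization. Finally, consider the $2\times2$ trigonometric polynomials $W$, of any degree, with $e^{-r}I\leq W\leq e^rI$. We show that no fixed finite composition of scalar spectral factorizations, integrals and Lipschitz pointwise operations factors them with a smaller worst-case uniform relative error than the constant answer $I$.
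\end{abstract}

\maketitle

\section{Introduction}

A coprime factorization is normalized by means of a spectral factorization. Sasane \cite{Sas} removed this step from the definition of the $\nu$-metric for single input single output plants, because it may be impossible in the given ring \cite{Tre} and may not be constructive when it is possible \cite{PS}. For multivariable plants the step is a \emph{matrix} factorization, and each of the two difficulties leads to a question.
\begin{enumerate}
\item Suppose that the ring is so rich that every scalar coprime factorization can be normalized. Can multivariable plants then be normalized, at least after a small perturbation?
\item Suppose that scalar spectral factorization is available as a subroutine. Can a fixed number of calls to it produce a matrix spectral factor, at least roughly?
\end{enumerate}
We show that the answer to the first question is no. More generally, over suitably constructed algebras, exact factorization in all sizes up to $k$ does not give factorization in size $k+1$ up to any constant. The answer to the second question is also no, when the other operations are integrals and Lipschitz pointwise maps and the error is measured uniformly in frequency. In the worst case such a procedure makes no progress at all.

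The precise statements are Theorems~\ref{thm_alg}, \ref{thm_hardy}, \ref{thm_ring} and \ref{thm_proc}. All four rest on one topological obstruction, Proposition~\ref{prop_key}.

\section{Background and related literature}

In the factorization approach to control, the stable transfer functions form an integral domain $R$, and a plant is a matrix over its field of fractions. A \emph{right coprime factorization} is a representation $P=ND^{-1}$ in which $G=\left[\begin{smallmatrix}N\\D\end{smallmatrix}\right]$ has entries in $R$ and a left inverse over $R$. It is \emph{normalized} if $G^*G=I$. Since $G$ is unique up to an invertible right factor, $P$ can be normalized exactly when $G^*G=H^*H$ for some $H$ invertible over $R$. Vinnicombe's $\nu$-metric \cite{Vin} and its abstract extension by Ball and Sasane \cite{BalSas} are defined through normalized factorizations. The scalar metric $d_{c,r}$ of \cite{Sas} is not.

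The existence of such factors $H$ is also a classical subject in function algebras. A unital subalgebra $A$ of a $C^*$-algebra is \emph{logmodular} if the elements $H^*H$, with $H$ invertible in $A$, are dense among the positive invertible elements. It is \emph{strongly logmodular} if they exhaust them. The notion is due to Hoffman \cite{Hof}; see \cite{BL}, \cite{BK} for the noncommutative theory. The known results suggest that the scalar theory governs the matrix theory. Matrices of every size can be factored over $H^\infty$ \cite{WM} and over weak$^*$ closed weak$^*$ Dirichlet algebras \cite{Arv}. Moreover, contractive representations of commutative logmodular algebras were recently shown to be completely contractive \cite{CR}, which settles the commutative case of a question studied in \cite{PR}. We do not know of an earlier example of a logmodular uniform algebra $A$ for which $M_2(A)$ is not logmodular.

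The closest negative result known to us is due to Brudnyi, Rodman and Spitkovsky \cite{BRS}. On certain compact abelian groups, the factorable matrix functions are not dense among the \emph{invertible} ones, and the obstruction is a homotopy class of the symbol. Positive definite symbols form a convex set, so they carry no such class.

On the constructive side, the lack of a general method for matrix factorization is a central theme of the survey \cite{KAMR}. Numerical methods such as that of Janashia and Lagvilava (see \cite{ESS}) combine scalar factorizations with linear algebra of unbounded size, and are not covered by Theorem~\ref{thm_proc}.

We borrow several ideas. The transfinite adjunction of solutions follows the pattern of Cole \cite{Col}. Counting parameters per unit length in a space of holomorphic maps is the idea behind Gromov's mean dimension \cite{Gro}, and we combine it with the Lusternik--Schnirelmann cup product argument. The description of minimal sets of skew products is a standard argument going back to Furstenberg \cite{Fur}.

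\section{Notation}

The following symbols are used throughout.

\medskip
\begin{center}
\begin{tabular}{|c||l|}\hline
$k$, $m$ & a positive integer, and $m=k+1$\\ \hline
$\|M\|$, $\ph M$ & operator norm; unitary polar factor $M(M^*M)^{-1/2}$\\ \hline
$\inv R$, $GL_j(R)$ & invertible elements; invertible $j\times j$ matrices\\ \hline
$\mT$, $U(j)$ & unit circle; unitary group\\ \hline
$\Sigma$, $\omega$ & the strip $|\mathrm{Im}\,\zeta|<1$; its harmonic measure at $0$\\ \hline
$\mB$ & closed unit ball of $\mC^{m\times m}$\\ \hline
$K_r$ & $\{W\in\mC^{2\times2}: e^{-r}I\leq W\leq e^rI\}$\\ \hline
$\Omega_L$ & entire $m\times m$ functions with $\|F(\zeta)\|\leq e^{2\pi L|\mathrm{Im}\,\zeta|}$\\ \hline
$\Omega_L^\times$ & $\{F\in\Omega_L: F^{-1}\in\Omega_L\}$\\ \hline
\end{tabular}
\end{center}
\medskip

We identify $\Sigma$, the disc and the right half-plane by conformal maps under which the base points $0$, $0$ and $1$ correspond, and write $H^\infty$ and $\omega$ in all three cases. Convergence in measure refers to $\omega$. Under locally uniform convergence, $\Omega_L$ is compact and convex, and it is invariant under real translations. The elements of $\Omega_L^\times$ are unitary on $\mR$.

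\section{Setup and preliminaries}

For positive definite matrix functions $V,W$, let $\delta(V,W)$ be the least $\rho\geq0$ such that
$$
e^{-\rho}W\leq V\leq e^\rho W
$$
everywhere (almost everywhere in the case of $L^\infty$). This is the Thompson metric. It is invariant under congruences.

\begin{definition}
A \emph{$\rho$-factor} of $W$ over an algebra $A$ is a matrix $H$, invertible over $A$, such that $\delta(H^*H,W)\leq\rho$.
\end{definition}

Our first main result is the following.

\begin{theorem}\label{thm_alg}
For every $k\geq1$ there is a uniform algebra $A$ on a compact Hausdorff space $X$ with the following properties, where $m=k+1$.
\begin{enumerate}
\item Every continuous positive definite function on $X$ of size $j\leq k$ equals $f^*f$ for some $f\in GL_j(A)$.
\item For every $\rho>0$ there is a $P\in A^{m\times m}$ such that $I+P^*P$ has no $\rho$-factor over $A$.
\item Whenever $0<r'<r$, some continuous positive definite $m\times m$ function $W$ with $\delta(W,I)\leq r$ has no $r'$-factor over $A$.
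\end{enumerate}
Thus $M_k(A)$ is strongly logmodular, but $M_{k+1}(A)$ is not logmodular.
\end{theorem}

Part (3) is sharp, since $I$ is an $r$-factor of $W$. If only approximate scalar factorization is required, the algebra can be made of ordinary stable transfer functions.

\begin{theorem}\label{thm_hardy}
There are a separable unital $C^*$-subalgebra $S\cong C(X)$ of $L^\infty(\mT)$ and a closed unital subalgebra $A\subset S\cap H^\infty$ such that $A$ is logmodular in $S$, while (2) and (3) of Theorem~\ref{thm_alg} hold with $m=2$.
\end{theorem}

Next we recall the axioms of \cite{Sas}. The ring $R$ is a commutative integral domain with identity (A1), contained in a commutative $C^*$-algebra $S$ (A2). There is a map $\iota$ from $\inv S$ to an abelian group with identity $\circ$ (A3), such that:
\begin{itemize}
\item[(I1)--(I3)] $\iota$ is a locally constant homomorphism, and $\iota(g^*)=-\iota(g)$;
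\item[(I4)] $g\in R\cap\inv S$ belongs to $\inv R$ if and only if $\iota(g)=\circ$;
\item[(I5)] $\iota(g)=\circ$ whenever $g>0$.
\end{itemize}
For two plants of the same size with right coprime factorizations $G_1,G_2$, let $\Pi_i=G_i(G_i^*G_i)^{-1}G_i^*$ and
$$
d_{c,r}(P_1,P_2):=\begin{cases}\|\Pi_1-\Pi_2\|&\text{if }\det G_1^*G_2\in\inv S\text{ and }\iota(\det G_1^*G_2)=\circ,\\ 1&\text{otherwise.}\end{cases}
$$
For scalar plants this is the distance of \cite{Sas}. For plants with normalized left and right factorizations it is the $\nu$-metric of \cite{BalSas}.

\begin{theorem}\label{thm_ring}
For every $k\geq1$ there is a triple $(R,S,\iota)$ satisfying {\rm (A1)--(A3)} with the following properties.
\begin{enumerate}
\item Every plant with at most $k$ inputs that has a right coprime factorization has a normalized one.
\item There are a stable plant $P_0\in R^{(k+1)\times(k+1)}$ and an $\varepsilon>0$ such that no plant $P$ with $d_{c,r}(P,P_0)<\varepsilon$ has a normalized right coprime factorization.
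\end{enumerate}
\end{theorem}

So even when all scalar coprime factorizations can be normalized, the multivariable distance cannot in general be obtained from that of \cite{BalSas} by continuous extension.

\begin{definition}
A \emph{scalar procedure} on $K_r$ consists of finitely many Lipschitz maps
$$
u_j:\mT\times K_r\times(\mT\times\mR)^{j-1}\to\mR\quad(1\leq j\leq N),\qquad \Phi:\mT\times K_r\times(\mT\times\mR)^N\to\mC^{2\times2}.
$$
Given a measurable input $W:\mT\to K_r$, it computes in turn
$$
U_j=u_j(z,W,\tau_1,c_1,\dots,\tau_{j-1},c_{j-1}),\qquad \tau_j=e^{i\widetilde{U_j}},\qquad c_j=\int U_j\,d\omega,
$$
where $\widetilde U$ is the conjugate function. Its output is $\Phi(z,W,\tau_1,c_1,\dots,\tau_N,c_N)$.
\end{definition}

Step $j$ thus supplies the mean of $U_j$ and the usual scalar spectral factor $f_j=e^{U_j}\tau_j$ of $e^{2U_j}$. All later steps may use both.

\begin{theorem}\label{thm_proc}
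Let $0<r'<r$. No scalar procedure outputs an $r'$-factor of $W$ over $H^\infty$ for every trigonometric polynomial $W:\mT\to K_r$.
\end{theorem}

The theorem says nothing about procedures whose length grows with the degree of $W$, or about errors measured in $L^2$.

We will need two elementary facts. For more general versions of the first, see \cite{Bar}.

\begin{lemma}\label{lem_WM}
Fix $a>1$. For every measurable $j\times j$ function $V$ on $\partial\Sigma$ with $a^{-1}I\leq V\leq aI$, and every $\theta\in U(j)$, there is exactly one $f\in GL_j(H^\infty)$ with $f^*f=V$ and $\ph f(0)=\theta$. The map $(V,\theta)\mapsto f$ is continuous for convergence in measure.
\end{lemma}

\begin{proof}
By \cite{WM}, a factor exists and is unique up to a constant unitary on the left. Let $(V_n,\theta_n)\to(V,\theta)$ and put $g_n=f_nf^{-1}$. The functions $g_n^{\pm1}$ are uniformly bounded, and the singular values of $g_n$ tend to $1$ in measure. So every limit point $U$ of $g_n(0)$ satisfies $\|U^{\pm1}\|\leq1$, and is unitary. Then $\theta=\ph(Uf(0))=U\theta$, and hence $g_n(0)\to I$. Finally,
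$$
\int\mathrm{tr}\,(g_n-I)^*(g_n-I)\,d\omega=\int\mathrm{tr}\,g_n^*g_n\,d\omega-2\,\mathrm{Re}\,\mathrm{tr}\,g_n(0)+j\to0.\qedhere
$$
\end{proof}

A limit in measure of uniformly bounded $H^\infty$ functions lies in $H^\infty$, and the convergence is locally uniform inside the domain. In particular, the relation ``$H$ is a $\rho$-factor of $W$ over $H^\infty$'' is preserved by limits in measure, provided that $W^{\pm1}$ stays uniformly bounded.

\begin{lemma}\label{lem_amp}
Let $0<r'<r\leq d$, and let $H$ be a $d$-factor of $W$. Then $W':=((H^*)^{-1}WH^{-1})^{r/d}$ satisfies $\delta(W',I)\leq r$. If $H'$ is an $r'$-factor of $W'$, then $H'H$ is a $(d-r+r')$-factor of $W$.
\end{lemma}

\begin{proof}
Let $W_1=(H^*)^{-1}WH^{-1}$. Then $\delta(W_1,I)\leq d$, so $\delta(W',I)\leq r$ and $\delta(W',W_1)\leq d-r$. Now use the triangle inequality and congruence by $H$.
\end{proof}

\section{Small unitary groups cannot track a larger spectral factor}

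\begin{proposition}\label{prop_key}
Let $\rho>0$ and let $L>2m^2\lceil4e^\rho\rceil$ be an integer. Let $Y=C\times Q$, where $C$ is a compact convex subset of a locally convex space and $Q$ is a product of any family of groups $U(j)$ with $j\leq k$. Let
$$
y:\Omega_L^\times\times\mR\to Y\quad\text{and}\quad\Psi:Y\to GL_m(\mC)
$$
be continuous. Then, for some $F\in\Omega_L^\times$, the function $t\mapsto\Psi(y(F,t))$ is not the restriction to $\mR$ of a $\rho$-factor of $F^*F|_{\partial\Sigma}$ over $H^\infty$.
\end{proposition}

The idea is that an approximate factor differs from $F$ by a function that is described by boundedly many parameters per unit length, while $F$ itself can carry much more topology than that.

\begin{proof}
Suppose that for every $F$ the function extends to a $\rho$-factor $H_F$. Put
$$
c=e^{\rho/2},\qquad q=\lceil4c^2\rceil,\qquad\eta=1/(4c),
$$
so that $c/q\leq\eta$. Let $E_F=H_FF^{-1}$. Then $\|E_F^{\pm1}\|\leq c$ almost everywhere on $\partial\Sigma$, and hence on $\Sigma$. With Cauchy's estimate, this gives
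\begin{equation}\label{eq_E}
\|E_F(t)^{-1}\|\leq c\quad\text{and}\quad\|E_F'(t)\|\leq c\qquad(t\in\mR).
\end{equation}
Also, $E_F(t)$ is continuous in $(F,t)$. We use singular cohomology with rational coefficients. Recall that products of classes of positive degree vanish on a suspension.

\medskip\noindent\emph{Step 1. A finite cover.}
By uniform continuity there is a finite subproduct $Q_0$ of $Q$, with projection $\pi:Y\to Y_0:=C\times Q_0$, and a continuous $\Psi_0:Y_0\to GL_m(\mC)$ such that $\|\Psi-\Psi_0\circ\pi\|<\eta$. (Set the other coordinates equal to the identity.) Cover $Y_0$ by contractible open sets $Y_1,\dots,Y_J$, on each of which $\Psi_0$ oscillates by less than $\eta$. Let $\chi:Y_0\to\mR^J$ be a subordinate partition of unity.

The ring $H^*(Y_0)=H^*(Q_0)$ is generated in degrees at most $2k-1$, because $H^*(U(j))$ is an exterior algebra on generators of degrees $1,3,\dots,2j-1$ \cite{Hat}. Therefore
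\begin{equation}\label{eq_dec}
\text{every map from a suspension to }Y_0\text{ annihilates }H^{2k+1}(Y_0).
\end{equation}

\medskip\noindent\emph{Step 2. A family of loops.}
Choose an integer $T>2m^2+2J$, and let $n=LT$. Regard $\mC\mathbb P^k$ as the set of rank one orthogonal projections on $\mC^m$. For $\lambda=(\lambda_1,\dots,\lambda_n)$ in $Z:=(\mC\mathbb P^k)^n$, define
\begin{equation}\label{eq_F}
F_\lambda(\zeta)=\exp(2\pi i\zeta\lambda_1/T)\cdots\exp(2\pi i\zeta\lambda_n/T).
\end{equation}
Then $F_\lambda\in\Omega_L^\times$ and $F_\lambda(0)=F_\lambda(T)=I$. For $O\subset Z$, let $\Susp O$ be $O\times[-1,T+1]$ with each end collapsed to a point. Write $\bar t$ for the point of $[0,T]$ nearest to $t$. Then $\mathbf F(\lambda,t):=F_\lambda(\bar t)$ is a map from $\Susp Z$ to $GL_m(\mC)$.

Let $\gamma\in H^{2k+1}(GL_m(\mC))$ be the pullback of the fundamental class of the sphere $S^{2k+1}$ under $M\mapsto Me_1/|Me_1|$. Let $\xi\in H^{2k}(Z)$ correspond to $\mathbf F^*\gamma$ under the suspension isomorphism. We claim that
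\begin{equation}\label{eq_xi}
\xi^n\neq0.
\end{equation}
A single factor of \eqref{eq_F} gives the map
$$
\Susp\mC\mathbb P^k\to S^{2k+1},\qquad(\lambda_1,t)\mapsto e_1+(e^{2\pi i\bar t/T}-1)\lambda_1e_1.
$$
It takes the open cell $\{\lambda_1e_1\neq0,\ 0<t<T\}$ bijectively onto $S^{2k+1}\setminus\{e_1\}$: a preimage of $v$ must have $\lambda_1$ equal to the projection onto $\mC(v-e_1)$, and then exactly one $t$ works. The complement of the cell goes to $e_1$. So the map has degree $\pm1$, and defines a nonzero class $\alpha\in H^{2k}(\mC\mathbb P^k)$.

Matrix multiplication pulls $\gamma$ back to $\gamma\otimes1+1\otimes\gamma$ plus products of classes of positive degree. Such products vanish on $\Susp Z$. Hence $\xi=\alpha_1+\dots+\alpha_n$, where $\alpha_i$ is the copy of $\alpha$ on the $i$th factor. So $\xi^n=n!\,\alpha_1\cdots\alpha_n\neq0$.

\medskip\noindent\emph{Step 3. Local vanishing of $\xi$.}
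Write $E_\lambda=E_{F_\lambda}$ and $y_\lambda(t)=\pi(y(F_\lambda,t))$. Define a continuous map $p:Z\to\mR^\ell$ by
$$
p(\lambda)=\Big(\big(E_\lambda(i/q)\big)_{0\leq i\leq qT},\ \chi(y_\lambda(0)),\ \chi(y_\lambda(T))\Big).
$$
By the choice of $L$ and $T$,
\begin{equation}\label{eq_dim}
\ell=2m^2(qT+1)+2J<(2m^2q+1)T\leq n.
\end{equation}
Let $O\subset Z$ be a nonempty open set such that $p(O)$ has Euclidean diameter less than $\min\{\eta,1/J\}$. We show that $\xi|_O=0$.

Fix $\lambda^0\in O$. Comparing at the nearest sample point and using \eqref{eq_E}, we obtain
\begin{equation}\label{eq_close}
\|E_\lambda(t)-E_{\lambda^0}(t)\|<\eta+c/q\leq2\eta\qquad(\lambda\in O,\ 0\leq t\leq T).
\end{equation}
Some coordinate of $\chi(y_{\lambda^0}(0))$ is at least $1/J$, so it stays positive throughout $O$. Thus all the points $y_\lambda(0)$, $\lambda\in O$, lie in a single set $Y_a$. Likewise all the $y_\lambda(T)$ lie in a single $Y_b$. Using contractions of $Y_a$ on $[-1,0]$ and of $Y_b$ on $[T,T+1]$, extend $y_\lambda(t)$ from $O\times[0,T]$ to a map $\mathbf y:\Susp O\to Y_0$.

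Put $\mathbf E=(\Psi_0\circ\mathbf y)\mathbf F^{-1}$ on $\Susp O$. Since $\mathbf F$ is unitary, Step 1 gives $\|\mathbf E(\lambda,t)-E_\lambda(\bar t)\|<2\eta$. By \eqref{eq_close},
$$
\|\mathbf E(\lambda,t)-E_{\lambda^0}(\bar t)\|<4\eta=1/c.
$$
By \eqref{eq_E}, the segment between these two matrices lies in $GL_m(\mC)$. So $\mathbf E$ is homotopic to a map that factors through an interval, and hence to the constant $I$. It follows that $\mathbf F$ is homotopic to $\Psi_0\circ\mathbf y$ on $\Susp O$. Now \eqref{eq_dec} shows that $\xi|_O=0$.

\medskip\noindent\emph{Step 4. Conclusion.}
The space $\mR^\ell$ can be covered by $\ell+1$ families, each consisting of pairwise disjoint open sets of arbitrarily small diameter. Taking preimages under $p$ and using Step 3, we cover $Z$ by $\ell+1$ open sets, on each of which $\xi$ vanishes. The relative cup product then gives $\xi^{\ell+1}=0$. This contradicts \eqref{eq_xi} and \eqref{eq_dim}.
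\end{proof}

\section{Factorization in size $k$ does not give size $k+1$}\label{sec_tower}

We now adjoin spectral factors freely, with one new unitary coordinate for each factor.

\begin{definition}
A \emph{tower} over a compact metric space $K$ consists of a well-ordered set $\Lambda$, integers $1\leq k_\alpha\leq k$, and continuous positive definite $k_\alpha\times k_\alpha$ functions $V_\alpha$ $(\alpha\in\Lambda)$ on
$$
X=K\times Q,\qquad Q=\prod_{\alpha\in\Lambda}U(k_\alpha).
$$
Writing points of $X$ as $(w,(\tau_\alpha))$, we require that $V_\alpha$ depend only on $w$ and on the $\tau_\beta$ with $\beta<\alpha$. We put $f_\alpha=\tau_\alpha V_\alpha^{1/2}$, so that $f_\alpha^*f_\alpha=V_\alpha$.

A \emph{run} is a family $x=(w,(\tau_\alpha))$ of measurable functions on $\partial\Sigma$, with values in $K$ and in the $U(k_\alpha)$, such that $f_\alpha\circ x\in GL_{k_\alpha}(H^\infty)$ for every $\alpha$. We call $w$ its \emph{input}, and $(\ph(f_\alpha\circ x)(0))_\alpha\in Q$ its \emph{phase}.
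\end{definition}

By the Stone--Weierstrass theorem, every $g\in C(X)$ is a uniform limit of continuous functions of finitely many coordinates. So $g$ depends on only countably many coordinates, and $g\circ x$ is a well-defined element of $L^\infty$.

\begin{lemma}\label{lem_run}
For each measurable input $w$ and each $\theta\in Q$ there is exactly one run $x_{w,\theta}$ with this input and phase. For $g\in C(X)$, the map $(w,\theta)\mapsto g\circ x_{w,\theta}$ is continuous for convergence in measure.
\end{lemma}

\begin{proof}
We use transfinite induction. Suppose that the $\tau_\beta$ with $\beta<\alpha$ are determined and depend continuously on $(w,\theta)$. By uniform approximation, the same holds for $V_\alpha\circ x$. By Lemma~\ref{lem_WM} it holds for $f_\alpha\circ x$, and hence for $\tau_\alpha$. Uniform approximation then gives the claim for $g$.
\end{proof}

Now let $K=\mB\times K'$, where $K'$ is a single point except in Section~\ref{sec_hardy}. Let $\bbb:X\to\mB$ be the coordinate function. We call a run \emph{analytic} if $\bbb\circ x$ has entries in $H^\infty$, and define
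\begin{equation}\label{eq_A}
A:=\{g\in C(X): g\circ x\in H^\infty\text{ for every analytic run }x\}.
\end{equation}
This is a closed unital subalgebra of $C(X)$. It contains the entries of $\bbb$ and of all the $f_\alpha^{\pm1}$.

\begin{proposition}\label{prop_tower}
Let $\rho>0$, let $L>2m^2\lceil8e^\rho\rceil$ be an integer, and let $\sigma\geq e^{4\pi L}$. For every tower over $\mB\times K'$, the function $I+\sigma^2\bbb^*\bbb$ has no $\rho$-factor over $A$.
\end{proposition}

\begin{proof}
Suppose that $H$ is such a factor. Fix $v\in K'$ and put $\kappa=\sigma e^{-2\pi L}$. For $(F,\theta)$ in $Y:=\Omega_L\times Q$, let $x_{F,\theta}$ be the analytic run with input $(e^{-2\pi L}F,v)$ and phase $\theta$. Define
$$
\Psi(F,\theta)=\kappa^{-1}(H\circ x_{F,\theta})(0),\qquad y(F,t)=\Big(F(\cdot+t),\big(\ph(f_\alpha\circ x_{F,1})(t)\big)_\alpha\Big).
$$
Both maps are continuous by Lemma~\ref{lem_run}, and $\Psi$ takes invertible values since $H\in GL_m(A)$. The translate of $x_{F,1}$ by $t$ is the run $x_{y(F,t)}$. Hence
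$$
\Psi(y(F,t))=\kappa^{-1}(H\circ x_{F,1})(t).
$$
If $F\in\Omega_L^\times$, then $\kappa^2F^*F\geq I$ on $\partial\Sigma$, and so $\delta(I+\kappa^2F^*F,\kappa^2F^*F)\leq\log2$. Thus $\kappa^{-1}H\circ x_{F,1}$ is a $(\rho+\log2)$-factor of $F^*F$. This contradicts Proposition~\ref{prop_key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_alg}]
Build a tower over $\mB$ in stages indexed by the countable ordinals. At each stage, adjoin one index for every continuous positive definite function of size at most $k$ on the product of all earlier coordinates, and well-order the new indices in any way. Let $A$ be given by \eqref{eq_A}.

A continuous function on $X$ depends on countably many coordinates, and all of them occur before some countable stage. So every continuous positive definite function of size at most $k$ is one of the $V_\alpha$. This proves (1). It also shows that $A$ separates points, since every positive continuous function is $|f|^2$ for some $f\in A$.

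Part (2) is Proposition~\ref{prop_tower}, with $P=\sigma\bbb$. Suppose that (3) fails for some $r'<r$. Starting from $H=I$ and applying Lemma~\ref{lem_amp} finitely many times, we find an $r$-factor of every continuous positive definite $m\times m$ function. This contradicts (2).
\end{proof}

\section{Normalizable plants need not be dense}

\begin{proof}[Proof of Theorem~\ref{thm_ring}]
Call a function on $\mB\times\prod U(k_\alpha)$ \emph{regular} if it depends on finitely many coordinates and is real-analytic in them, with $\bbb$ ranging over a neighbourhood of $\mB$. Build a tower over $\mB$ in stages $1,2,3,\dots$. At each stage, adjoin one index for every regular positive definite function of size at most $k$ in the earlier coordinates. Let
$$
S=C(X),\qquad R=\{g\in A: g\text{ is regular}\},
$$
and let $\iota$ be the quotient map from $\inv S$ onto $\inv S/(\inv R\cdot\exp S)$.

The identity theorem for real-analytic functions shows that $R$ is an integral domain. The subgroup $\exp S$ is open and contains the positive functions, in particular $g^*g$ for $g\in\inv S$. This gives (I1), (I2), (I3) and (I5).

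For (I4), it suffices to show that if $u\in S$ and $e^u\in R$, then $e^{-u}\in A$; regularity of $e^{-u}$ is automatic. We work on the disc. The spectral factor of a H\"older continuous positive definite matrix function is H\"older continuous \cite{CG}. By induction, every coordinate of a run $x$ with polynomial input is therefore H\"older continuous. For such a run, $e^u\circ x$ lies in the disc algebra and has a continuous logarithm on $\mT$. By the argument principle, $e^{-u}\circ x\in H^\infty$. Every analytic input is the limit in measure of its Fej\'er means, so Lemma~\ref{lem_run} extends this conclusion to all analytic runs. Thus (I4) holds.

Let $G$ be a right coprime factorization of a plant with $j\leq k$ inputs. Then $G^*G$ is regular and positive definite, so it equals some $V_\alpha$. We have $f_\alpha\in GL_j(R)$, and $Gf_\alpha^{-1}$ is normalized. This proves (1).

For (2), let
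\begin{equation}\label{eq_P0}
L=64m^2+1,\qquad\sigma=e^{4\pi L},\qquad P_0=\sigma\bbb,\qquad\varepsilon=\frac1{2\sqrt{1+\sigma^2}},
\end{equation}
and let $G_0=\left[\begin{smallmatrix}P_0\\I\end{smallmatrix}\right]$. Suppose that $d_{c,r}(P,P_0)<\varepsilon$ and that $P$ has a normalized factorization $G=\left[\begin{smallmatrix}N\\D\end{smallmatrix}\right]$. If $\Pi,\Pi_0$ are the corresponding projections, then
$$
G-G_0D=\begin{bmatrix}I&-P_0\\0&0\end{bmatrix}(\Pi-\Pi_0)G,\qquad\text{so}\qquad\|G-G_0D\|\leq\tfrac12.
$$
Hence $\|I-G^*G_0D\|\leq\frac12$, and $\det(G^*G_0)\det D\in\exp S$. Since $\iota(\det G^*G_0)=\circ$, we get $\iota(\det D)=\circ$. By (I4), $D\in GL_m(R)$. The singular values of $G_0D$ lie in $[\frac12,\frac32]$. So $D^{-1}$ is a $(\log4)$-factor of $G_0^*G_0=I+\sigma^2\bbb^*\bbb$, contradicting Proposition~\ref{prop_tower}.
\end{proof}

\section{Scalar procedures make no progress}

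A procedure fixes the phase of each scalar factor, so it need not behave well on all runs of a tower. The main task is to find a torus of phases on which it does.

\begin{proof}[Proof of Theorem~\ref{thm_proc}]
Here $k=1$ and $m=2$. Suppose that such a procedure exists.

\medskip\noindent\emph{Step 1. Enlarging the set of inputs.}
The quantities $U_j,\tau_j,c_j$ and the output are bounded independently of the input. They are Lipschitz functions of the input in $L^2(\omega)$, since conjugation is a contraction there. Approximating by Fej\'er means, we see that the procedure gives an $r'$-factor of every measurable $W:\mT\to K_r$.

Fix an integer $L>8\lceil4e^r\rceil$, and let $K=K_{4\pi L}$. Start with $H=I$ and $d=4\pi L$, and apply Lemma~\ref{lem_amp} repeatedly, using the procedure to find $H'$, until $d\leq r$. The number of repetitions does not depend on the input. The matrix operations involved are Lipschitz on the compact sets in which their arguments lie, and they have Lipschitz extensions. We keep the extensions $K_r$-valued where necessary by projecting onto that convex set. So we may assume that our procedure outputs an $r$-factor of every measurable $K$-valued input.

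\medskip\noindent\emph{Step 2. The frozen tower.}
Pass to the half-plane $\mathrm{Re}\,s>0$, with boundary points $iy$ and $d\omega=dy/(\pi(1+y^2))$. Let $U_j^0,\tau_j^0,c_j^0,f_j^0$ be computed from the input $I$. By Privalov's theorem the $\tau_j^0$ are H\"older continuous. Put $\theta^0=(\tau_j^0(0))_j\in\mT^N$.

Let $\bar u_j$ and $\bar\Phi$ be obtained from $u_j$ and $\Phi$ by fixing the frequency at $y=0$ and the constants at $c_i^0$. The functions $V_j=e^{2\bar u_j}$ form a tower over $K$, with $Q=\mT^N$. Its runs with input $I$ are the constant ones. Call a run $x$ \emph{good} if $\bar\Phi\circ x$ is an $r$-factor of its input. The good runs form a closed set.

Let $x$ be a run with input $w$ and phase $\theta$, and let $w'$ be an input with $w'-w\in L^2(dy)$. There is exactly one run $x'$ with input $w'$ and $x'-x\in L^2(dy)$. Indeed, once the earlier coordinates have been found, $h=\bar u_j\circ x'-\bar u_j\circ x$ lies in $L^2(dy)\cap L^\infty$. We multiply $f_j\circ x$ by $e^{\mathcal Ch}$, where
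$$
\mathcal Ch(s)=\frac1\pi\int\frac{h(y)}{s-iy}\,dy.
$$
On the boundary, $\mathcal Ch$ has real part $h$ and an imaginary part of the same $L^2(dy)$ norm. No other unimodular multiple is possible, because nonzero constants are not in $L^2(dy)$. It follows that $\|x'-x\|_{L^2(dy)}$ is at most a fixed multiple of $\|w'-w\|_{L^2(dy)}$, and that the phase $\theta'=:\sT_\infty(w',w)\theta$ of $x'$ satisfies
\begin{equation}\label{eq_phase}
\theta_j'=\theta_j\exp\Big(\frac i\pi\int h(y)\frac y{1+y^2}\,dy\Big).
\end{equation}
By uniqueness, $\sT_\infty(w'',w')\sT_\infty(w',w)=\sT_\infty(w'',w)$. Moreover, $\sT_\infty(w',w)\theta$ is jointly continuous in its three arguments as long as $\|w'-w\|_{L^2(dy)}$ stays bounded. This follows by induction on $j$ from \eqref{eq_phase} and Lemma~\ref{lem_run}, because a bounded sequence in $L^2(dy)$ that converges in measure converges weakly.

The automorphism $s\mapsto1/s$ preserves runs and phases. It gives maps $\sT_0(w',w)$ with the same properties, with $L^2(dy/y^2)$ in place of $L^2(dy)$.

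Call an input \emph{finite} if it equals $I$ near $0$ and near $\infty$. For a finite $w$, let $x[w,\theta]$ be the run with input $w$ and phase $\sT_\infty(w,I)\theta$. It is characterized by $\tau-\theta\in L^2(dy)$. It satisfies $\tau-\Gamma_w\theta\in L^2(dy/y^2)$, where
$$
\Gamma_w=\sT_0(I,w)\sT_\infty(w,I).
$$
Each $\Gamma_w$ is a homeomorphism of $\mT^N$, and its inverse corresponds to the input $w(-1/y)$. By \eqref{eq_phase}, $\Gamma_w$ multiplies $\theta_j$ by a function of $\theta_1,\dots,\theta_{j-1}$. Consider the closed set
$$
\mathcal V=\{\theta\in\mT^N: x[w,\theta]\text{ is good for every finite }w\}.
$$

\medskip\noindent\emph{Step 3. The point $\theta^0$ lies in $\mathcal V$.}
Let $w$ be finite, and write $x[w,\theta^0]=x=(w,\tau)$. Apply the original procedure to $w(y/\epsilon)$, and mark the results by a superscript $\epsilon$. By Step 1,
$$
\|U_j^\epsilon-U_j^0\|_{L^2(\omega)}=O(\sqrt\epsilon)\quad\text{and}\quad c_j^\epsilon\to c_j^0\qquad(\epsilon\to0).
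$$
We show by induction that $\tau_j^\epsilon(\epsilon\,\cdot)\to\tau_j$ in measure. By the induction hypothesis, $h_\epsilon(y):=(U_j^\epsilon-U_j^0)(\epsilon y)$ converges boundedly in measure to $h=\bar u_j\circ x-\bar u_j(I,\theta^0)$. By the estimate above, $h_\epsilon/(1+\epsilon^2y^2)$ is bounded in $L^2(dy)$.

The outer function $(f_j^\epsilon/f_j^0)(\epsilon s)$ has boundary modulus $e^{h_\epsilon}$ and is positive at $s=1/\epsilon$. Its argument at $s=1$ is therefore
$$
\frac1\pi\int h_\epsilon(y)\Big(\frac y{1+y^2}-\frac{\epsilon^2y}{1+\epsilon^2y^2}\Big)dy
=\frac{1-\epsilon^2}\pi\int\frac{h_\epsilon(y)}{1+\epsilon^2y^2}\,\frac y{1+y^2}\,dy.
$$
By weak convergence this tends to $\mathrm{Im}\,\mathcal Ch(1)$. By Lemma~\ref{lem_WM}, the outer function tends in measure to $e^{\mathcal Ch}$. Since $\tau_j^0(\epsilon y)\to\theta_j^0$, the induction is complete.

The rescaled outputs are $r$-factors of $w$, and they converge in measure to $\bar\Phi\circ x$. So $x$ is good.

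\medskip\noindent\emph{Step 4. The set $\mathcal V$ contains an invariant finite union of tori.}
Let $\theta\in\mathcal V$, and let $w,w'$ be finite. As $\epsilon\to0$, the dilated run $x[w(\epsilon\,\cdot),\theta]$ tends in measure to the constant run $(I,\Gamma_w\theta)$. For small $\epsilon$, the functions $w(\epsilon\,\cdot)-I$ and $w'-I$ have disjoint supports, so $w_\epsilon=w(\epsilon\,\cdot)+w'-I$ is a finite input. By the continuity of $\sT_\infty(w_\epsilon,w(\epsilon\,\cdot))$, the good runs $x[w_\epsilon,\theta]$ tend to $x[w',\Gamma_w\theta]$. Hence $\Gamma_w\theta\in\mathcal V$.

So $\mathcal V$ is invariant under the group generated by the $\Gamma_w$. Choose a minimal nonempty closed invariant set $M\subset\mathcal V$. Its projection $M_j$ to the first $j$ coordinates is minimal for the induced action. A rotation of the $j$th coordinate commutes with this action, so it either preserves $M_j$ or moves it off itself. Consequently, the fibres of $M_j\to M_{j-1}$ are the orbits of a closed subgroup of $\mT$. Thus $M_j$ is either $M_{j-1}\times\mT$ or a finite covering of $M_{j-1}$. By induction, $M$ is homeomorphic to a finite disjoint union of tori, possibly of dimension zero.

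\medskip\noindent\emph{Step 5. Conclusion.}
Let $\mathcal W$ be the space of all measurable inputs. For $w\in\mathcal W$, let $w^+$ equal $w$ on $|y|\geq1$ and $I$ elsewhere. Put
$$
\beta(w,\theta)=\sT_0(I,w^+)\sT_\infty(w^+,w)\theta.
$$
The norms of $w^+-w$ in $L^2(dy)$ and of $w^+-I$ in $L^2(dy/y^2)$ are uniformly bounded. By Step 2, $(w,\theta)\mapsto(w,\beta(w,\theta))$ is a homeomorphism of $\mathcal W\times\mT^N$. It identifies the closed set of runs $\mathcal Y=\beta^{-1}(M)$ with $\mathcal W\times M$.

Finite inputs are dense in $\mathcal W$, and $\beta$ takes the value $\Gamma_{w^+}\theta$ on $x[w,\theta]$. Hence $\mathcal Y$ is the closure of
$$
\{x[w,\theta]: w\text{ finite},\ \theta\in M\}.
$$
This set consists of good runs and is invariant under dilations. So the same is true of $\mathcal Y$.

Return to $\Sigma$ by $s=e^{\pi\zeta/2}$, so that dilations become translations. Let $C$ be the closed convex hull in $L^2(\omega)$ of the compact set $\{F^*F|_{\partial\Sigma}:F\in\Omega_L^\times\}$. It is a compact, translation invariant subset of $\mathcal W$. Let $M'$ be a component of $M$, and fix $\theta'\in M'$. Translations act continuously on $\mathcal Y\cong\mathcal W\times M$, so they preserve $Y=C\times M'$.

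Let $y(F,t)$ be the translate by $t$ of the point $(F^*F,\theta')$ of $Y$. For a run $x\in Y$, let $\Psi(x)=(\bar\Phi\circ x)(0)$. Since all runs in $Y$ are good, $\Psi$ is continuous and $GL_2(\mC)$-valued, and $t\mapsto\Psi(y(F,t))$ extends to an $r$-factor of $F^*F$ for every $F\in\Omega_L^\times$. As $M'$ is a torus, this contradicts Proposition~\ref{prop_key}.
\end{proof}

\section{An instance inside $H^\infty$}\label{sec_hardy}

\begin{proof}[Proof of Theorem~\ref{thm_hardy}]
Let $k=1$ and $\Lambda=\{1,2,\dots\}$, and let $K'=[-1,1]^\Lambda$ with coordinates $v_j$. Then $X$ is metrizable. Choose smooth real functions $u_j$ of $\bbb$ and of the $v_i,\tau_i$ with $i<j$, such that every tail of the sequence $(u_j)$ is dense in $C(X,\mR)$. Consider the tower with
$$
f_j=\tau_j\exp(u_j+v_j/j).
$$
The algebra $A$ in \eqref{eq_A} is logmodular, because the functions $\log|f_j|$ are dense in $C(X,\mR)$. It satisfies (2) and (3) of Theorem~\ref{thm_alg}, by Proposition~\ref{prop_tower} and Lemma~\ref{lem_amp}.

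It remains to find an analytic run $x$ that lies in every nonempty open set $O\subset X$ on a set of positive measure. For then $g\mapsto g\circ x$ is an isometric $*$-embedding of $C(X)$ in $L^\infty$ which takes $A$ into $H^\infty$.

The analytic runs are parametrized by the triples $(b,v,\theta)$, which form a complete metric space. By Lemma~\ref{lem_run}, the triples whose runs meet a given $O$ in positive measure form an open set. By Baire's theorem, it is enough to show that this set is dense.

We work on the disc. We may assume that $O$ restricts only $\bbb$ and the coordinates with $j\leq N$. Choose $(b^\circ,v^\circ,\tau^\circ)\in O$ with $\|b^\circ\|<1$. The triples in which $b$ is a polynomial with $\|b\|_\infty<1$ and all $v_j$ are smooth are dense, so we start from such a triple.

Let $\psi$ be the mean of $n$ powers of $(1+z)/2$. If the exponents are large and increase rapidly enough, then $\psi$ is small in measure, and at each point of $\mT$ all but at most one of the powers lie within $1/n$ of $0$ or of $1$. So $|\psi|+|1-\psi|\leq1+4/n$. For large $n$, the polynomial $(1-\psi)b+\psi b^\circ$ is $\mB$-valued, close to $b$ in measure, and equal to $b^\circ$ at $z=1$. Replace $b$ by it.

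Next, for $j=1,\dots,N$ in turn, alter $v_j$ on a short arc about $1$, keeping it smooth and $[-1,1]$-valued, with $v_j(1)=v_j^\circ$. These alterations form a convex set, on which $\widetilde{v_j}(1)$ is unbounded above and below. They do not affect $u_j\circ x$ or the earlier coordinates. So we can arrange that $\tau_j(1)=\tau_j^\circ$. The coordinates of the resulting run are continuous on $\mT$, so the run lies in $O$ on an arc. This proves density.
\end{proof}

\section{An example}

For $k=1$, formula \eqref{eq_P0} gives $L=257$ and the stable plant
$$
P_0=\sigma\begin{bmatrix}b_{11}&b_{12}\\b_{21}&b_{22}\end{bmatrix},\qquad\sigma=e^{1028\pi},
$$
where the $b_{ij}$ are the coordinates on the unit ball of $2\times2$ matrices. We have not tried to reduce $\sigma$. Each entry and each column of $P_0$, regarded as a plant, has a normalized right coprime factorization over $R$.

The zero controller stabilizes $P_0$, with stability margin $(1+\sigma^2)^{-1/2}$. Yet no plant whose distance $d_{c,r}$ from $P_0$ is less than half of this margin has a normalized right coprime factorization. This whole ball therefore lies outside the domain of the $\nu$-metric of \cite{BalSas}.

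\end{document}
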